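\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bth}{\bm\theta}
\newcommand{\bvt}{\bm\vartheta}
\newcommand{\bbe}{\bm\beta}
\newcommand{\bet}{\bm\eta}
\newcommand{\bDe}{\bm\Delta}
\newcommand{\bSi}{\bm\Sigma}
\newcommand{\bX}{\bm X}
\newcommand{\bH}{\bm H}
\newcommand{\bW}{\bm W}
\newcommand{\bZ}{\bm Z}
\newcommand{\bg}{\bm g}
\newcommand{\bz}{\bm z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}

\begin{document}

\begin{center}
{\bf\Large The Exact Minimax Risk of Design-Assisted Regression\\[4pt] under Two Moments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
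\end{center}

\begin{quotation}
\small
\noindent{\bf Abstract}
We study sparse convex $M$-estimation when a latent effect is approximated by a dictionary built from the design. \citet{ye} bound the order of the error for a sub-Gaussian design with concentrated score and Hessian. We determine the minimax risk, including its constant, when the only tail condition is a second moment for each coordinate of the score. With curvature $\kappa$, second moments $v$, latent score discrepancy $\delta$ and model complexity $L$, the minimax root mean squared error is asymptotic to $\{(2vL/n)^{1/2}+\delta\}/\kappa$. Heavy tails and nonsmooth losses therefore cost nothing to first order, compared with a linear model with Gaussian errors. The risk is attained by a sequential weighting estimator that reads each observation once, solves only convex programs, and obeys finite-sample bounds in expectation and in deviation. The exact constant extends to approximately sparse coefficients. We also show that the earlier nuisance-free $\ell_1$ bound fails as stated, and recover it in linear models when the design covariance is known.
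\end{quotation}

\section{Introduction}
Error bounds for sparse regression are usually derived by showing that the empirical score and Hessian are uniformly close to their population versions. This approach relies on light tails, and it typically identifies only the order of the error. Both limitations matter for observational data with latent heterogeneity. The unexplained part of a latent effect enters the score together with the noise, and little is known about its tails. It also creates a bias, and a bound with unspecified constants does not show how that bias combines with sampling error.

\citet{ye} study this situation under the name design-assisted regression. They augment an $s$-sparse structural coefficient $\bbe^0\in\mathbb R^p$ with a $t$-sparse coefficient $\bet^0\in\mathbb R^q$ on features that approximate the latent effect up to an error $\bar\delta_n$. Their Theorem~1 states that a penalized estimator has squared error and excess risk of order
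\begin{equation}\label{old}
O_p\left\{(s+t)(\log p)/n+\lambda_2^2s+\bar\delta_n^2\right\},
\end{equation}
where $\lambda_2$ is a ridge parameter. It also states an $\ell_1$ bound for $\bbe^0$ that does not involve $t$. The assumptions include a sub-Gaussian design, a smooth loss, and concentration of the score and Hessian.

Two lines of work go beyond bounds of the form \eqref{old}. The first sharpens the bound under light tails. The factor $\log p$ can be reduced to $\log(p/s)$ for least squares \citep{blt} and for Lipschitz losses \citep{acl}. The exact value $2\sigma^2s\log(p/s)/n$ originates in the Gaussian sequence model \citep{dj}. For isotropic Gaussian regression it was established in probability by \citet{sc} and in expectation by \citet{guo}. \citet{nd} obtained it in probability for nearly isometric designs with sub-Gaussian noise. The second line allows heavy tails and more general losses by using robust gradient estimates \citep{llc,mg}. The closest result, due to \citet{mg}, is a squared error of order $s\log(p/\alpha)/n$ at confidence $1-\alpha$. We know of no earlier exact constant for general convex losses under finitely many moments, or of one that includes the approximation error.

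In this paper, we obtain the exact constant under second moments of the score. Put
\begin{equation}\label{psi}
L=s\log(ep/s)+t\log(eq/t),\qquad \psi=\frac{(2vL/n)^{1/2}+\delta}{\kappa}.
\end{equation}
Here $\kappa$ is the curvature of the population risk, $v$ bounds the second moment of each score coordinate, and $\delta$ is the score discrepancy caused by the latent effect. We show that the minimax mean squared error is $\{1+o(1)\}\psi^2$ when $\psi\to0$ and $L/(s+t)\to\infty$. The coordinates of the score may depend on each other arbitrarily, and no empirical Hessian is used. Our estimator differs from that of \citet{ye}. It maintains a distribution for each coefficient and updates it with a bounded function of the score. We also prove finite-sample bounds, extend the exact constant to coefficients that are not sparse, and correct the earlier $\ell_1$ bound.

\section{Design-assisted sequential weighting}
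\subsection{Notations}
Let $\bZ_i=(Y_i,\bX_i)$, $i=1,\ldots,n$, be independent and identically distributed. Let $\bH=\bH(\bX;\hat S)\in\mathbb R^q$ be the feature map. The design summary $\hat S$ is computed from separate data, such as a vanishing fraction of the sample, and we condition on it. Write $\bW=(\bX^\top,\bH^\top)^\top$, $\bth=(\bbe^\top,\bet^\top)^\top$, $d=p+q$ and $k=s+t$, where $1\le s\le p$ and $1\le t\le q$. We also allow $q=t=0$, in which case the second term of $L$ is absent. Note that $L\ge k$.

The closed Euclidean ball of radius $\varrho$ about $\bth$ is $\mathbb B(\bth,\varrho)$. The vector $\bbe^{[s]}$ keeps the $s$ entries of $\bbe$ that are largest in absolute value and sets the rest to zero. For collections $w=(w_j)_{j\le d}$ and $w'=(w_j')_{j\le d}$ of distributions on finite subsets of $\mathbb R$, let $\bm m(w)\in\mathbb R^d$ be the vector of means. Let $\KL(w\|w')=\sum_j\KL(w_j\|w'_j)$ be the total Kullback--Leibler divergence.

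\subsection{Model and estimator}\label{sec:est}
As in \citet{ye}, the outcome depends on $\bX^\top\bbe^0+U$, and the latent effect is decomposed as $U=\bH^\top\bet^0+r$. A working loss gives a risk $R(\bth)=\E\,\ell(\bZ;\bth)$. Because of the residual $r$, the target $\bth^0$ need not minimize $R$. We use the model only through a measurable score $\bg$ satisfying
\[
\E\,\bg(\bZ;\bth)=\nabla R(\bth),\qquad\bth\in\Theta,
\]
where $\Theta$ is a known compact convex set.

The estimator uses the constants $\kappa$, $\zeta$ and $v$ of Section~\ref{sec:cond}. Choose a center $\bm c\in\mathbb R^d$, a slack $\gamma\in[0,1/4)$, and closed intervals $I_j$ of length at most $D$ with $\Theta\subset\prod_jI_j$. Unless stated otherwise, $I_j$ is the projection of $\Theta$ on the $j$th axis. Set
\[
\xi=2k\zeta+\gamma\kappa,\qquad\kappa_*=\kappa-4\xi,\qquad\bar v=(v^{1/2}+\kappa D)^2,\qquad h=(8\bar v/n)^{1/2}/\kappa.
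\]
We require $\kappa_*>0$. For a tuning parameter $\mu\in(0,\kappa_*]$, set $\lambda=\mu/\bar v$ and $b=\mu/3+\xi$.

Let $\cG_j$ consist of $h\mathbb Z\cap I_j$ and the endpoints of $I_j$. With $o_j=s/p$ for $j\le p$ and $o_j=t/q$ for $j>p$, the initial distribution on $\cG_j$ is
\begin{equation}\label{prior}
\pi_j(u)\propto 1(u=0)+\frac{o_j}{7\{1+(u-c_j)^2/h^2\}}.
\end{equation}
The admissible collections of distributions on these grids form the closed convex set
\[
\cF=\Big\{w:\ \bm m(w)\in\Theta,\quad\sum_{j=1}^dw_j(\cG_j\setminus\{0\})\le k\Big\}.
\]
Let $\phi(x)=\min(1+x+x^2/3,\,5)$. Starting from $\tilde w_1=\pi$, compute for $i=1,\ldots,n$
\begin{equation}\label{alg}
\begin{aligned}
w_i&=\arg\min_{w\in\cF}\KL(w\|\tilde w_i),\qquad\bth_i=\bm m(w_i),\\
x_{ij}(u)&=-\lambda(u-\theta_{ij})\{g_j(\bZ_i;\bth_i)+b(u-\theta_{ij})\},\\
\tilde w_{i+1,j}(u)&\propto w_{ij}(u)\,\phi\{x_{ij}(u)\},\qquad u\in\cG_j,\quad j\le d.
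\end{aligned}
\end{equation}
The {\it sequential weighting estimator} is $\hat\bth=n^{-1}\sum_i\bth_i$. If $\cF$ is empty, we return any point of $\Theta$.

The function $\phi$ comes from the inequality $\exp(x-x^2/6)\le1+x+x^2/3$ of \citet{delyon}. Its two quadratic coefficients add to the Gaussian value $1/2$, which is why second moments are enough for the exact constant. Using such functions under finite variance is an idea of \citet{catoni}. Second-order multiplicative updates appear in \citet{cms} and \citet{wint}, weighting by quadratic surrogate losses in \citet{hoeven}, averaging of the iterates in \citet{jrt}, and heavy-tailed sparsity priors in \citet{dt}. Our construction runs one update per coordinate and couples the coordinates through $\cF$. The cap on the expected model size in $\cF$ is what permits restricted curvature and deviation bounds.

\subsection{Special examples}
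{\it Clustered data.} Let $\bZ_i$ be a whole cluster and let $\bg$ be its average score. The features may include cluster means and other summaries of that cluster. Dependence within a cluster is unrestricted.

{\it Logistic and quantile regression.} The respective scores are $\bW\{\mathrm{expit}(\bW^\top\bth)-Y\}$ and $\bW\{1(Y\le\bW^\top\bth)-\tau_0\}$, where $\tau_0$ is the quantile level. The second is discontinuous and lies outside the theory of \citet{ye}. Both are treated in Supplement~\ref{app:add}.

{\it Learned nuisance functions.} Any prediction of $U$ trained on separate data can be used as an offset. The results then apply conditionally with $q=t=0$, and the error of the learner enters through the constants in the conditions below.

\section{Theoretical properties}
\subsection{Regularity conditions}\label{sec:cond}
We use the following conditions, with $\kappa,v>0$ and $\delta,\zeta,B\ge0$. Proofs are deferred to the supplementary material.
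\begin{enumerate}
\item[(C1)] (Sparsity) $\bth^0\in\Theta$, $\|\bbe^0\|_0\le s$ and $\|\bet^0\|_0\le t$.
\item[(C2)] (Latent score discrepancy) $\nabla R(\bth^0)^\top(\bth-\bth^0)\ge-\delta\|\bth-\bth^0\|_2$ for all $\bth\in\Theta$.
\item[(C3)] (Restricted curvature) $R$ is convex and continuously differentiable on $\Theta$, and for all $\bth,\bth'\in\Theta$,
\[
\{\nabla R(\bth)-\nabla R(\bth')\}^\top(\bth-\bth')\ge\kappa\|\bth-\bth'\|_2^2-\zeta\|\bth-\bth'\|_1^2.
\]
\item[(C4)] (Score moments) $\E\,g_j(\bZ;\bth)^2\le v$ for all $j\le d$ and $\bth\in\Theta$.
\item[(C5)] (Local constants) For every $\varrho>0$, (C3) and (C4) hold on $\Theta\cap\mathbb B(\bth^0,\varrho)$ with $\kappa/(1+B\varrho)$ and $v(1+B\varrho)^2$ in place of $\kappa$ and $v$.
\end{enumerate}
In (C2), $\delta$ plays the role of $\bar\delta_n$ in \eqref{old}. Condition (C3) is a population form of restricted strong convexity \citep{nrwy} and allows a singular Hessian. For convex risks it follows from the cone condition of \citet{ye} when the cone is wide enough; see Supplement~\ref{app:add}. Condition (C4) replaces their tail, score concentration and Hessian concentration assumptions. Condition (C5) is a relaxation of (C3)--(C4) in which $\kappa$ and $v$ describe the problem at $\bth^0$. The two sets of assumptions are not formally nested, since we require convexity, independent units and a known bounded $\Theta$.

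We call a sequence of problems {\it regular} if $\kappa$ and $v$ are bounded away from zero and infinity, and $B$ and the diameter of $\Theta$ are bounded. Constants $C$ depend only on these bounds. All $o(1)$ terms are uniform over the models satisfying the stated conditions.

\subsection{Oracle properties}
\begin{theorem}\label{t1}
Under (C1)--(C4), let
\[
\Lambda=L+k+k\log\Big(9+\frac{n\kappa^2\|\bth^0-\bm c\|_2^2}{k\bar v}\Big),
\]
and let $\rho\ge(2\bar v\Lambda/n)^{1/2}$. The estimator defined by \eqref{alg} satisfies:
\begin{enumerate}
\item[(I)] $(\E\|\hat\bth-\bth^0\|_2^2)^{1/2}\le(\rho+\delta)/\kappa_*$ if $\mu=\kappa_*\rho/(\rho+\delta)$. If $\mu=\kappa_*$, the bound is $(\rho+2\delta)/\kappa_*$.
\item[(II)] $\E\|\hat\bbe^{[s]}-\bbe^0\|_1$ is at most $(5s)^{1/2}$ times the corresponding bound in (I).
\item[(III)] $\E R(\hat\bth)-R(\bth^0)\le\rho^2/(2\mu)$. This part does not need (C2).
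\end{enumerate}
If $\gamma>0$, $0<\alpha<1$ and $\rho^2\ge2\bar v\{\Lambda+288k\gamma^{-1}\log(1/\alpha)\}/n$, then (I)--(III) hold without the expectations with probability at least $1-\alpha$.
\end{theorem}

With $\mu=\kappa_*$, part (III) has no approximation term. It compares $\hat\bth$ with any sparse point of $\Theta$, with leading constant one. The last term of $\Lambda$ is the price of a poor center. It can be controlled by restarting, a standard device in sparse stochastic optimization \citep{anw,gw}.

\begin{corollary}\label{c1}
Consider a regular sequence satisfying (C1)--(C4) with $16k\zeta\le\kappa$. The restarted estimator $\tilde\bth$ of Section~\ref{sec:ite} satisfies $\E\|\tilde\bth-\bth^0\|_2^2\le C(L/n+\delta^2)$. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\max\Big\{\|\tilde\bth-\bth^0\|_2^2,\ \frac{\|\tilde\bbe^{[s]}-\bbe^0\|_1^2}{s},\ R(\tilde\bth)-R(\bth^0)\Big\}\le C\Big\{\frac{L+k\log(2/\alpha)}{n}+\delta^2\Big\}.
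\]
\end{corollary}

This estimator uses neither $\alpha$ nor $\delta$. The corollary replaces $(s+t)\log p$ in \eqref{old} by $L$. For one block of coefficients and uncontaminated data, it improves the order $s\log(p/\alpha)/n$ of \citet{mg} to $s\log\{ep/(s\alpha)\}/n$. The factor $k$ multiplying $\log(2/\alpha)$ is unavoidable under coordinatewise moments; see Supplement~\ref{app:add}. One further run gives the exact constant.

\begin{theorem}\label{t2}
Consider a regular sequence satisfying (C1), (C2) and (C5), with $L/k\to\infty$, $\psi\to0$ and $k\zeta\to0$. The two-stage estimator of Section~\ref{sec:ite} satisfies:
\begin{enumerate}
\item[(I)] $\E\|\hat\bth-\bth^0\|_2^2\le\{1+o(1)\}\psi^2$. Moreover, $\|\hat\bth-\bth^0\|_2\le\{1+o(1)\}\psi$ with probability tending to one.
\item[(II)] If its last run uses $\mu=\kappa_*$, and $\sup_\Theta R-R(\bth^0)$ is bounded by a fixed constant, then
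\[
\E R(\hat\bth)-R(\bth^0)\le\{1+o(1)\}\frac{vL}{\kappa n}+o(\delta^2).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t3}
Consider a regular sequence with $\Theta=\mathbb B(\bm0,1)$, $B\ge\kappa(3/v)^{1/2}$, $L/k\to\infty$ and $\psi\to0$. For large $n$ there is a finite family of linear latent-effect models, with a common bounded design and Gaussian errors, that satisfies (C1), (C2) and (C5) for the squared loss with $\zeta=0$. Over this family, every estimator $\bar\bth$ satisfies
\[
\max\E\|\bar\bth-\bth^0\|_2^2\ge\{1-o(1)\}\psi^2.
\]
When $\delta=0$, also $\max\{\E R(\bar\bth)-R(\bth^0)\}\ge\{1-o(1)\}vL/(\kappa n)$.
\end{theorem}

Theorems~\ref{t2} and~\ref{t3} identify $\psi^2$ as the asymptotic minimax risk, whatever the relative sizes of $\delta$ and $(L/n)^{1/2}$. Sampling error and latent bias add before squaring. The reason is that a latent effect can cancel part of a signal and leave the remainder just too weak to locate.

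\citet{ye} point out that a rich dictionary may approximate the latent effect well without having sparse coefficients. The exact constant persists in that case.

\begin{theorem}\label{t4}
Fix $0<\nu<1$. For an integer $1\le k\le d$, put $L=k\log(ed/k)$ in the definition of $\psi$, and replace (C1) by
\begin{equation}\label{ball}
\bth^0\in\Theta,\qquad\sum_{j=1}^d|\theta_j^0|^\nu\le k^{1-\nu/2}\psi^\nu.
\end{equation}
Under the other assumptions of Theorem~\ref{t2}, two runs of \eqref{alg} give an estimator with $\E\|\hat\bth-\bth^0\|_2^2\le\{1+o(1)\}\psi^2$. The lower bound $\{1-o(1)\}\psi^2$ of Theorem~\ref{t3} also holds over this class.
\end{theorem}

For $\delta=0$, this is the value found by \citet{dj} for $\ell_\nu$ balls in the Gaussian sequence model with variance $v/(n\kappa^2)$.

\subsection{Theoretical results on linear models}
We now take the loss $(Y-\bW^\top\bth)^2/2$ in the model
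\begin{equation}\label{lm}
Y=\bX^\top\bbe^0+U+\varepsilon,\qquad\E(\varepsilon\mid\bX,U)=0,\qquad\E(\varepsilon^2\mid\bX,U)\le\sigma^2.
\end{equation}
The bound in Theorem~\ref{t1}(II) depends on $t$. In contrast, Theorem~1(II) of \citet{ye} asserts an $\ell_1$ error of $O_p(s\lambda_1)$ when $\lambda_2=\bar\delta_n=0$. Here $\lambda_1$ is their penalty level for $\bbe$, and $\lambda_3$ below is their level for $\bet$. Their proof applies a cone inequality for the whole vector to the structural block alone, and the assertion fails.

\begin{proposition}\label{p1}
There are models \eqref{lm} satisfying conditions (A1)--(A8) of \citet{ye}, with $s=1$, $t\to\infty$ and $\lambda_2=\bar\delta_n=0$, in which their estimator with lasso penalties and $\lambda_1=\lambda_3\asymp\{(\log p)/n\}^{1/2}$ satisfies
\[
\hat\beta_1^{\rm lasso}-\beta_1^0=\lambda_1\{(2t)^{1/2}+O_p(1)\}.
\]
\end{proposition}

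Knowledge of the design restores a bound that is free of $t$.

\begin{proposition}\label{p2}
In model \eqref{lm}, let $\sigma,\kappa,M>0$ be fixed and let $\bSi=\E(\bW\bW^\top)$. Suppose that $\bSi\succeq\kappa\bm I$, $\max_j\Sigma_{jj}\le1$ and $\E(\bz^\top\bW)^4\le M^4\|\bz\|_2^4$ for all $\bz$. Suppose also that (C1) holds with $\Theta=\mathbb B(\bm0,M)$, that $L=o(n)$, and that $(\E r^4)^{1/4}\le r_n\to0$.
\begin{enumerate}
\item[(I)] If $L/k\to\infty$ and $\|\E(\bW r)\|_2\le\delta\to0$, the two-stage estimator satisfies
\[
\E\|\hat\bth-\bth^0\|_2^2\le\{1+o(1)\}\kappa^{-2}\{\sigma(2L/n)^{1/2}+\delta\}^2.
\]
\item[(II)] Let $\bSi$ be known, let $\tilde\bX$ be the first $p$ coordinates of $\bSi^{-1}\bW$, and let $\omega=\max_{j\le p}(\bSi^{-1})_{jj}$. If $p/s\to\infty$ and $\|\E(\tilde\bX r)\|_2\le\delta_\beta\to0$, there is an estimator $\check\bbe$ such that, with probability tending to one,
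\[
\frac{\|\check\bbe^{[s]}-\bbe^0\|_1}{(5s)^{1/2}}\le\|\check\bbe-\bbe^0\|_2\le\{1+o(1)\}\Big[\sigma\Big\{\frac{2\omega s\log(p/s)}{n}\Big\}^{1/2}+\delta_\beta\Big].
\]
\end{enumerate}
\end{proposition}

For $\bSi=\bm I$ and $r=0$, part (I) gives $\{2+o(1)\}\sigma^2L/n$. On bounded parameter sets, this extends the Gaussian result of \citet{guo} to designs with four moments and heteroskedastic errors with two. Part (II) uses the known-covariance correction analyzed for Gaussian designs by \citet{jm}.

\section{Implementation}
Each grid has at most $3+n^{1/2}$ points. One step of \eqref{alg} therefore consists of a score evaluation, $O(dn^{1/2})$ arithmetic operations, and a convex program in $O(dn^{1/2})$ variables. No search over supports is needed. Our theory concerns exact solutions of these programs.

\subsection{Choice of tuning parameters}
A lower bound on $\kappa$ and upper bounds on $v$, $\zeta$, $s$ and $t$ suffice, and the guarantees are then expressed in those bounds. If $\zeta=0$, the sparsity need not be known. Take $\gamma=0$, remove the cap from $\cF$, and use $o_j=1/p$ and $o_j=1/q$ in the two blocks. The proof of the expectation bounds in Theorem~\ref{t1} does not use the cap when $\zeta=\gamma=0$. Those bounds therefore hold with $s\log(ep)+t\log(eq)$ in place of $L$.

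\subsection{Iterative algorithm}\label{sec:ite}
The {\it restarted estimator} runs \eqref{alg} on consecutive batches of sizes $1,2,4,\ldots,2^J$, where $J$ is the largest integer with $2^{J+1}-1\le n$. Each run uses its batch size in place of $n$, with $\gamma=1/16$ and $\mu=\kappa_*$. The first center is any point of $\Theta$, and each later center is the preceding output. The last output is $\tilde\bth$.

For the {\it two-stage estimator}, put
\[
\epsilon=\max(\psi^{1/2},k/L),\qquad m=\lceil\epsilon n\rceil,\qquad N=n\psi^2/k.
\]
Compute $\tilde\bth$ from the first $m$ observations, using the constants that (C5) gives when $\varrho$ is the diameter of $\Theta$. Then run \eqref{alg} on the other $n-m$ observations over $\Theta\cap\mathbb B(\tilde\bth,\epsilon)$. This run uses the constants that (C5) gives for $\varrho=2\epsilon$, together with
\begin{equation}\label{tune}
\bm c=\tilde\bth,\quad D=2\epsilon,\quad\gamma=\epsilon^{1/2},\quad\rho^2=\frac{2\bar v(L+kN^{3/4})}{n-m},\quad\mu=\frac{\kappa_*\rho}{\rho+\delta}.
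\end{equation}

\section{Discussion}
Among sparse convex problems with given curvature, score moments and latent discrepancy, a linear model with Gaussian errors is asymptotically least favorable. A single pass over the data attains its risk throughout the class.

{\it Scope of the exact constant.} The constant is minimax over the class described by $(\kappa,v,\delta)$. A particular correlated design may allow a smaller risk. We do not claim that the constants in the $\ell_1$ bound or in the confidence term are sharp.

{\it Adaptation.} The two-stage estimator uses $\kappa$, $v$, $B$, $\zeta$, $s$, $t$ and $\delta$. We have not shown that the exact constant can be attained without knowing them.

{\it Other sampling schemes.} The proofs rely on each observation being independent of the current iterate. They do not cover a global summary $\hat S$ computed from the same observations, or the adversarial contamination allowed by \citet{mg}.

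\clearpage
\appendix
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\bf\Large Supplementary Material}\end{center}

\section{Additional theoretical properties}\label{app:add}
{\it The cone condition.} Let $R$ be convex and let $\cA=\mathrm{supp}(\bth^0)$ have size $k$. Suppose that at every point of $\Theta$ the Hessian form lies between $\kappa_0\|\bz\|_2^2$ and $\kappa_1\|\bz\|_2^2$ on the cone $\|\bz_{\cA^c}\|_1\le a\|\bz_\cA\|_1$, where $a\ge8(\kappa_1/\kappa_0)^{1/2}$. Then (C3) holds with $\kappa=\kappa_0/4$ and $\zeta=\kappa/(16k)$.

To see this, take a unit vector $\bz$. If $\|\bz\|_1\ge4k^{1/2}$, convexity suffices. Otherwise, let $\bz'$ be supported on $\cA$, with entries of size $4/(ak^{1/2})$ whose signs agree with those of $\bz$. Both $\bz'$ and $\bz+\bz'$ lie in the cone, and $\|\bz+\bz'\|_2\ge1$. By the triangle inequality, the Hessian seminorm of $\bz$ is at least $\kappa_0^{1/2}-4\kappa_1^{1/2}/a\ge\kappa_0^{1/2}/2$.

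{\it Logistic and quantile losses.} Let $\bW$ and $\Theta$ be as in Proposition~\ref{p2}. In both cases the Hessian is $\E\{f(\bW^\top\bth)\bW\bW^\top\}$. For the logistic loss, $f=\mathrm{expit}'$. For the quantile loss, $f$ is the conditional density of $Y$ given $\bX$. We assume that this density is uniformly bounded and Lipschitz, and uniformly positive within each fixed distance of $\bW^\top\bth^0$.

By H\"older's inequality, the Hessian is Lipschitz in operator norm, with some constant $C_1$, and each $\E g_j^2$ is Lipschitz in $\bth$. For unit $\bz$,
\[
\E\{(\bz^\top\bW)^21(|\bW^\top\bth|>A)\}\le M^4\|\bth\|_2^2/A^2.
\]
Applying this to $\bth$ and $\bth^0$ with $A$ large bounds the Hessian below on $\Theta$ by some $\kappa_0>0$. Now let $\kappa$ be its smallest eigenvalue at $\bth^0$. Then $\max(\kappa-C_1\varrho,\kappa_0)\ge\kappa/(1+C_1\varrho/\kappa_0)$. Hence (C5) holds with $\zeta=0$, bounded $B$, and any $v\ge\max_j\E g_j(\bZ;\bth^0)^2$ that is bounded away from zero.

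{\it The confidence term.} Take $\ell=\kappa\|\bth\|_2^2/2-\bZ^\top\bth$ with $\bZ=\kappa\bth^0+v^{1/2}G\bm1_\cA$, where $G\sim N(0,1)$, $|\cA|=k$ and $\bth^0=\pm a\bm1_\cA$. Condition (C5) holds with $B=\kappa/v^{1/2}$, and $\delta=0$. Under one of the two signs, any test of the sign errs with probability at least $\Phi\{-\kappa a(n/v)^{1/2}\}$. So any estimator has squared error at least $ka^2$ with that probability. A term of order $k\log(1/\alpha)/n$ is therefore necessary for small $\alpha$, as long as the two points lie in $\Theta$.

\section{Proofs}
\subsection{Two lemmas}
\begin{lemma}\label{l1}
The function $\phi$ takes values in $[1/4,5]$, is $3$-Lipschitz, and satisfies
\[
\exp(x-x^2/6)\le\phi(x)\le1+x+x^2/3.
\]
\end{lemma}
{\it Proof.} Let $P(x)=1+x+x^2/3\ge1/4$. Where $P\le5$, we have $(P')^2=1+4(P-1)/3<9$. The function $\log P(x)-x+x^2/6$ vanishes at zero and has derivative $x^3/\{9P(x)\}$, so it is nonnegative. This is Delyon's inequality. Finally, $x-x^2/6\le3/2<\log5$. \hfill$\square$

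\medskip
For a run of \eqref{alg}, define $\bDe_i=\bth_i-\bth^0$ and
\[
\Gamma_i=\nabla R(\bth_i)^\top\bDe_i+\zeta\|\bDe_i\|_1^2-(\mu/2+2\xi)\|\bDe_i\|_2^2,\qquad\bar\Gamma=\frac1n\sum_{i=1}^n\Gamma_i.
\]
Since $\mu\le\kappa_*$, we have $\mu/2+2\xi\le\kappa/2$ and $2b\le\kappa$.

\begin{lemma}\label{l2}
Assume (C4). Let $w^*\in\cF$ have $\bm m(w^*)=\bth^0$, and let $V^*$ be the sum of the variances of the $w_j^*$. Then
\[
\E\bar\Gamma\le\frac{\bar v}{\mu n}\KL(w^*\|\pi)+(\mu/2+2\xi)V^*.
\]
If $\gamma>0$, then with probability at least $1-\alpha$, $\bar\Gamma$ obeys the same bound with $288k\gamma^{-1}\log(1/\alpha)$ added to $\KL(w^*\|\pi)$.
\end{lemma}
{\it Proof.} We use the following result of \citet{csiszar}. Suppose that a closed convex set of distributions on a finite space contains a point with finite divergence from $\tilde w$. Then the minimizer $w$ of $\KL(\cdot\|\tilde w)$ over the set exists, and $\KL(w^*\|\tilde w)\ge\KL(w^*\|w)+\KL(w\|\tilde w)$ for every $w^*$ in the set. This applies to $\cF$ by regarding $(w_j/d)_{j\le d}$ as one distribution on the disjoint union of the grids.

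The prior has full support and $\phi>0$. By induction, $\KL(w^*\|w_i)\le\KL(w^*\|\tilde w_i)<\infty$ for all $i$. Setting $T_i=\KL(w^*\|\tilde w_{i+1})-\KL(w^*\|w_i)$ and telescoping gives
\begin{equation}\label{tele}
\sum_{i=1}^nT_i\ge-\KL(w^*\|\pi).
\end{equation}

Fix $i$, and let $\E_i$ denote expectation given $\bZ_1,\ldots,\bZ_{i-1}$. These observations determine $w_i$, $\bth_i$ and $\Gamma_i$. Let $\langle\cdot\rangle$ average over independent auxiliary variables $u_j\sim w_{ij}$ and $u_j^*\sim w_j^*$. By \eqref{alg},
\begin{equation}\label{T}
T_i=\sum_j\Big[\log\big\langle\phi\{x_{ij}(u_j)\}\big\rangle-\big\langle\log\phi\{x_{ij}(u_j^*)\}\big\rangle\Big].
\end{equation}
Put $V=\sum_j\langle(u_j-\theta_{ij})^2\rangle$ and $Q=\sum_j\langle(u_j-u_j^*)^2\rangle=V+V^*+\|\bDe_i\|_2^2$. Both $w_i$ and $w^*$ obey the cap in $\cF$. This and the Cauchy--Schwarz inequality give
\begin{equation}\label{cap}
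\sum_j\langle1(u_j\ne u_j^*)\rangle\le2k,\qquad\|\bDe_i\|_1\le\sum_j\langle|u_j-u_j^*|\rangle\le(2kQ)^{1/2}.
\end{equation}

We first bound the conditional mean of $T_i$. For $u\in\cG_j$ we have $|u-\theta_{ij}|\le D$, so (C4) gives
\[
\E_ix_{ij}(u)^2\le\lambda^2\bar v(u-\theta_{ij})^2=\lambda\mu(u-\theta_{ij})^2.
\]
Since $\langle u_j\rangle=\theta_{ij}$, $\langle u_j^*\rangle=\theta_j^0$ and $b=\mu/3+\xi$, it follows that
\begin{align*}
\sum_j\E_i\big\langle x_{ij}(u_j)+x_{ij}(u_j)^2/3\big\rangle&\le-\lambda\xi V,\\
\sum_j\E_i\big\langle-x_{ij}(u_j^*)+x_{ij}(u_j^*)^2/6\big\rangle&\le-\lambda\nabla R(\bth_i)^\top\bDe_i+\lambda(\mu/2+\xi)(\|\bDe_i\|_2^2+V^*).
\end{align*}
By \eqref{T}, Lemma~\ref{l1} and $\log y\le y-1$, the sum of the two left sides bounds $\E_iT_i$. Substitute $V=Q-V^*-\|\bDe_i\|_2^2$, and note that $\xi Q\ge\zeta\|\bDe_i\|_1^2+\gamma\kappa Q$ by \eqref{cap}. This yields
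\begin{equation}\label{drift}
\E_iT_i\le-\lambda\{\Gamma_i-(\mu/2+2\xi)V^*\}-\lambda\gamma\kappa Q.
\end{equation}
Summing over $i$, taking expectations and using \eqref{tele} proves the first claim.

For the second claim, the logarithm is $4$-Lipschitz on $[1/4,5]$, so
\[
|T_i|\le4\sum_j\big\langle|\phi\{x_{ij}(u_j)\}-\phi\{x_{ij}(u_j^*)\}|\big\rangle.
\]
The range of $\phi$ and \eqref{cap} give $|T_i|\le38k$. Moreover,
\[
|x_{ij}(u)-x_{ij}(u')|\le\lambda|u-u'|\{|g_j(\bZ_i;\bth_i)|+2bD\}.
\]
The Lipschitz property of $\phi$, Minkowski's inequality and \eqref{cap} therefore give
\[
\E_iT_i^2\le144\lambda^2\bar v\cdot2kQ=288k\lambda\mu Q.
\]
Take $\tau=\gamma/(288k)$. Then $\tau|T_i|\le1$ and $\tau\E_iT_i^2\le\lambda\gamma\kappa Q$. Using $e^y\le1+y+y^2$ for $|y|\le1$, followed by \eqref{drift}, we get
\[
\E_i\exp\big(\tau[T_i+\lambda\{\Gamma_i-(\mu/2+2\xi)V^*\}]\big)\le1.
\]
The product of these exponentials over $i$ has mean at most one. Markov's inequality and \eqref{tele} complete the proof. \hfill$\square$

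\subsection{Proof of Theorem \ref{t1}}
The sum of $\{1+(u-c_j)^2/h^2\}^{-1}$ over $u\in h\mathbb Z$ is at most $1+\int(1+y^2)^{-1}dy<5$. The endpoints of $I_j$ add at most $2$. Thus the normalizing constant in \eqref{prior} is at most $1+o_j$. In particular, $-\log\pi_j(0)\le o_j$ if $0\in I_j$.

For $y\in I_j$, define the {\it rounding} of $y$ as the random variable $u$ with mean $y$ supported on the two neighboring grid points, with $u=y$ if $y\in\cG_j$. Its variance is at most $h^2/4$, and Jensen's inequality gives
\begin{equation}\label{round}
\langle-\log\pi_j(u)\rangle\le o_j+\log(1/o_j)+\log\{9+7(y-c_j)^2/h^2\}.
\end{equation}
Let $w_j^*$ be the law of the rounding of $\theta_j^0$. Then $w^*\in\cF$ and $V^*\le kh^2/4$, so $(\mu/2+2\xi)V^*\le\bar vk/(\mu n)$.

Enlarge the support of $\bth^0$ to a set $\cA$ with exactly $s$ structural and $t$ nuisance indices. Use \eqref{round} on $\cA$ and the bound for $\pi_j(0)$ elsewhere. Since divergence is at most cross-entropy, $\sum_jo_j=k$, and the logarithm is concave,
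\[
\KL(w^*\|\pi)\le L+k\log\{9+7\|\bth^0-\bm c\|_2^2/(kh^2)\}\le\Lambda-k.
\]
Lemma~\ref{l2} now gives
\begin{equation}\label{master}
\E\bar\Gamma\le\frac{\bar v\Lambda}{\mu n}\le\frac{\rho^2}{2\mu}.
\end{equation}

By (C2) and (C3),
\begin{equation}\label{low1}
\Gamma_i\ge(\kappa_*-\mu/2)\|\bDe_i\|_2^2-\delta\|\bDe_i\|_2.
\end{equation}
Let $x=(n^{-1}\sum_i\E\|\bDe_i\|_2^2)^{1/2}$. By convexity, $\E\|\hat\bth-\bth^0\|_2^2\le x^2$. From \eqref{master}, \eqref{low1} and the Cauchy--Schwarz inequality,
\begin{equation}\label{quad}
(\kappa_*-\mu/2)x^2-\delta x-\rho^2/(2\mu)\le0.
\end{equation}
Hence $x$ is at most the unique positive root of this quadratic. For $\mu=\kappa_*\rho/(\rho+\delta)$, substitution shows that the root is $(\rho+\delta)/\kappa_*$. For $\mu=\kappa_*$, it is $\{\delta+(\delta^2+\rho^2)^{1/2}\}/\kappa_*\le(\rho+2\delta)/\kappa_*$. This proves (I).

For (II), let $\mathcal M\supset\mathrm{supp}(\bbe^0)$ have size $s$, let $\mathcal T$ be the set kept by $\hat\bbe^{[s]}$, and put $\bz=\hat\bbe-\bbe^0$. By the choice of $\mathcal T$,
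\[
\|\hat\bbe_{\mathcal M\setminus\mathcal T}\|_1\le\|\hat\bbe_{\mathcal T\setminus\mathcal M}\|_1=\|\bz_{\mathcal T\setminus\mathcal M}\|_1.
\]
Consequently,
\begin{equation}\label{top}
\|\hat\bbe^{[s]}-\bbe^0\|_1=\|\bz_{\mathcal T}\|_1+\|\bbe^0_{\mathcal M\setminus\mathcal T}\|_1\le\|\bz_{\mathcal M}\|_1+2\|\bz_{\mathcal T\setminus\mathcal M}\|_1\le(5s)^{1/2}\|\bz\|_2.
\end{equation}

For (III), condition (C3) gives
\begin{align*}
\nabla R(\bth_i)^\top\bDe_i-R(\bth_i)+R(\bth^0)&=\int_0^1\{\nabla R(\bth_i)-\nabla R(\bth_i-y\bDe_i)\}^\top\bDe_i\,dy\\
&\ge(\kappa\|\bDe_i\|_2^2-\zeta\|\bDe_i\|_1^2)/2.
\end{align*}
Since $\mu/2+2\xi\le\kappa/2$, we have $\Gamma_i\ge R(\bth_i)-R(\bth^0)$. By convexity,
\begin{equation}\label{low2}
R(\hat\bth)-R(\bth^0)\le\bar\Gamma,
\end{equation}
and (III) follows from \eqref{master}.

Under the stronger condition on $\rho$, Lemma~\ref{l2} gives $\bar\Gamma\le\rho^2/(2\mu)$ with probability at least $1-\alpha$. On that event the same arguments apply without expectations.

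\subsection{Proof of Corollary \ref{c1}}
The tuning gives $\kappa_*\ge\kappa/4$. Let $e_l$ be the Euclidean error after the batch of size $2^l$, and let $e_{-1}$ be the error of the first center. Conditionally on earlier batches, Theorem~\ref{t1} applies with
\begin{equation}\label{lam}
\Lambda\le CL+k\log(1+C2^le_{l-1}^2/k).
\end{equation}
For $0<a\le1$ and $y\ge0$, we have $\log(1+y)\le ay+\log(1/a)$. Taking $a$ to be a small constant gives
\[
\E e_l^2\le\E e_{l-1}^2/4+C(2^{-l}L+\delta^2).
\]
Since $e_{-1}$ is bounded, induction gives $\E e_l^2\le C(2^{-l}L+\delta^2)$ with a larger $C$. The first claim follows because $2^J\ge n/4$.

By Markov's inequality, $e_{J-1}^2\le(2/\alpha)\E e_{J-1}^2$ with probability at least $1-\alpha/2$. On this event, \eqref{lam} gives $\Lambda\le C(L+n\delta^2)+k\log(2/\alpha)$ for the last run. The deviation statement of Theorem~\ref{t1} at level $\alpha/2$ proves the second claim.

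\subsection{Proof of Theorem \ref{t2}}
We have $\epsilon\to0$ and $1/\epsilon\le L/k\le CN$, so $N\to\infty$. For large $n$, Corollary~\ref{c1} gives $\E\|\tilde\bth-\bth^0\|_2^2\le C\psi^2/\epsilon$ and
\begin{equation}\label{pilot}
\Pb\Big[\|\tilde\bth-\bth^0\|_2^2>\frac C\epsilon\Big\{\psi^2+\frac{k\log(2/\alpha)}n\Big\}\Big]\le\alpha.
\end{equation}
Take $\log(2/\alpha)=\psi^{-1/4}$. Since $k/n\le C\psi^2$ and $\psi^{3/2}\le\epsilon^3$, the threshold in \eqref{pilot} is at most $C\psi^{1/4}\epsilon^2$. Hence the event $\cE=\{\|\tilde\bth-\bth^0\|_2\le\epsilon\}$ satisfies
\[
\Pb(\cE^c)\le2\exp(-\psi^{-1/4})=o(\psi^2).
\]
The final estimator always lies in $\Theta$, so $\cE^c$ adds at most $o(\psi^2)$ to each expectation in the theorem.

On $\cE$, the set used in the last run contains $\bth^0$ and lies in $\mathbb B(\bth^0,2\epsilon)$. Conditionally on the first stage, (C1)--(C4) therefore hold for this run, with $\kappa_*=\kappa+o(1)$ and $\bar v=v+o(1)$. Since $kN^{3/4}/n=\psi^2N^{-1/4}$, the choice \eqref{tune} gives
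\[
\rho=(2vL/n)^{1/2}+o(\psi),\qquad(\rho+\delta)/\kappa_*=\{1+o(1)\}\psi.
\]
By Jensen's inequality, the nonnegative variable $\Lambda-L$ has mean $O\{k\log(N/\epsilon)\}=O(k\log N)$. Apply the first inequality of \eqref{master} conditionally and integrate over $\cE$. For large $n$ this gives
\[
\E(\bar\Gamma1_\cE)\le\rho^2/(2\mu).
\]
Thus \eqref{quad} holds with $x^2=(n-m)^{-1}\sum_i\E(\|\bDe_i\|_2^21_\cE)$, which proves the expectation bound in (I).

For the probability bound, take $\alpha=1/N$. Then $288k\gamma^{-1}\log N=O(kN^{1/2}\log N)$ and $\Lambda-L=O_p(k\log N)$. Their sum is below $kN^{3/4}$ with probability tending to one, so the deviation statement of Theorem~\ref{t1} applies.

Finally, with $\mu=\kappa_*$, \eqref{low2} bounds the contribution of $\cE$ to the excess risk by
\[
\rho^2/(2\kappa_*)=vL/(\kappa n)+o(\psi^2).
\]
This proves (II).

\subsection{Proof of Theorem \ref{t3}}
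We use the classical prior with one spike in each of several blocks, as in \citet{sc}, and let the latent residual cancel part of each spike.

Let $X_1,\ldots,X_p$ be independent and uniform on $[-(3\kappa)^{1/2},(3\kappa)^{1/2}]$. Let $H_l=\pm\kappa^{1/2}$ according to the $l$th binary digit of $|X_1|/(3\kappa)^{1/2}$. The $H_l$ are independent, centered, and even functions of $X_1$. Hence $\E(\bW\bW^\top)=\kappa\bm I$ and $W_j^2\le3\kappa$. Put $\sigma=(v^{1/2}-3^{1/2}\delta)/\kappa^{1/2}$ and $\iota=(k/L)^{1/4}\to0$.

Choose $s$ disjoint blocks of $\lfloor p/s\rfloor$ structural coordinates and $t$ disjoint blocks of $\lfloor q/t\rfloor$ nuisance coordinates. Their sizes $m_1,\ldots,m_k$ satisfy $L-2k\le\sum_l\log m_l\le L$. Independently in each block, choose one coordinate uniformly and give it the value
\[
a_l=\{2(1-\iota)\sigma^2\log m_l/(n\kappa)\}^{1/2}.
\]
Set all other coordinates to zero, and call the resulting vector $\bvt$. Its norm is a nonrandom number $A=\{1+o(1)\}(2vL/n)^{1/2}/\kappa$. Define
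\[
\bth^0=\{1+\delta/(\kappa A)\}\bvt,\qquad r=\bW^\top(\bvt-\bth^0),
\]
and let $\varepsilon\sim N(0,\sigma^2)$ be independent of $\bX$. Then $Y=\bW^\top\bvt+\varepsilon$ and $R(\bth)=(\sigma^2+\kappa\|\bth-\bvt\|_2^2)/2$. We have $\|\nabla R(\bth^0)\|_2=\delta$, $\|\bth^0\|_2\to0$, and
\[
\{\E g_j(\bZ;\bth)^2\}^{1/2}\le\sigma\kappa^{1/2}+3^{1/2}\kappa\|\bth-\bvt\|_2\le v^{1/2}+3^{1/2}\kappa\|\bth-\bth^0\|_2.
\]
So (C1), (C2) and (C5) hold for large $n$.

Fix a block with $m_l\ge2$ and reveal all other blocks, which can only reduce the Bayes risk. Let $j_0$ be the position of its spike and let $P_j$ be the posterior probability of position $j$. The Bayes risk for this block of $\bvt$ is
\[
a_l^2\Big(1-\E\sum_jP_j^2\Big)=a_l^2(1-\E P_{j_0}).
\]
Let $\mathcal R_j$ be the likelihood ratio of position $j$ against the model with no spike in the block, and let $\E_0$ denote expectation in that model. Given $j_0=j$,
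\[
\log\mathcal R_j=\sum_{i=1}^n(a_lW_{ij}\varepsilon_i+a_l^2W_{ij}^2/2)/\sigma^2.
\]
This variable has mean $(1-\iota)\log m_l$. Its variance is at most $2\log m_l+3(\log m_l)^2/n\le5\log m_l$, since $L\le n$ eventually. Put $K=m_l^{1-\iota/2}$. Chebyshev's inequality and a change of measure give
\[
\E P_{j_0}\le\Pb(\mathcal R_{j_0}>K)+\frac1{m_l}\sum_j\E_0\{\mathcal R_j1(\mathcal R_j\le K)P_j\}\le\frac{20}{\iota^2\log m_l}+m_l^{-\iota/2}.
\]
Thus $(\log m_l)\E P_{j_0}=O(\iota^{-2})$ for every block, including those of size one. The sum over blocks is $O(k\iota^{-2})=o(L)$. The Bayes risk for $\bvt$ is therefore at least $\{1-o(1)\}A^2$.

Since $\bth^0$ is a fixed multiple of $\bvt$, its Bayes risk is at least $\{1-o(1)\}(A+\delta/\kappa)^2=\{1-o(1)\}\psi^2$. When $\delta=0$, the excess risk equals $\kappa\|\bar\bth-\bth^0\|_2^2/2$, which gives the second claim.

\subsection{Proof of Theorem \ref{t4}}
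Constants in this proof may depend on $\nu$. Define $\epsilon$, $m$ and $N$ as in Section~\ref{sec:ite}, and put
\[
a=\psi/k^{1/2},\qquad y_0=\frac{2(1-\nu)}{2-\nu}\in(0,1),\qquad a'=a/y_0,\qquad\rho_0=\Big(\frac{2vL}{nk}\Big)^{1/2}.
\]
Both runs use $o_j=k/d$, the center $\bm c=\bm0$, and intervals $I_j$ extended by $a'$ at each end.

We apply Lemma~\ref{l2} to a random sparse vector with mean $\bth^0$, in the manner of Maurey's sampling argument \citep{pisier}. Let $\chi_j=\min(|\theta_j^0|/a',1)$. By \eqref{ball},
\begin{equation}\label{chi}
\sum_j\chi_j\le\sum_j\chi_j^\nu\le\sum_j(|\theta_j^0|/a')^\nu\le ky_0^\nu\le k.
\end{equation}
With probability $\chi_j$, let $u_j^*$ be the rounding of $\mathrm{sign}(\theta_j^0)\max(|\theta_j^0|,a')$, and otherwise let $u_j^*=0$. The values used lie in $I_j$ whenever the parameter set of the run contains $\bth^0$. In that case the resulting $w^*$ has mean $\bth^0$ and belongs to $\cF$. Using \eqref{round}, \eqref{chi}, $na^2=N$ and $\log y\le y^\nu/\nu$, we obtain for either run
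\begin{equation}\label{soft}
\KL(w^*\|\pi)\le\frac Lk\sum_j\chi_j+O(k\log N),\qquad V^*\le a'^2\sum_j\chi_j(1-\chi_j)+\frac{kh^2}4.
\end{equation}

The first run uses $m$ observations on $\Theta$, with the constants that (C5) gives there, $\gamma=1/16$ and $\mu=\kappa_*$. By \eqref{soft}, $\KL(w^*\|\pi)=O(n\psi^2)$ and $V^*=O(\psi^2/\epsilon)$. Lemma~\ref{l2} and \eqref{low1} show that its output $\tilde\bth$ satisfies \eqref{pilot}. As before, $\Pb(\cE^c)=o(\psi^2)$.

The second run uses the remaining observations on $\Theta\cap\mathbb B(\tilde\bth,\epsilon)$, with the constants that (C5) gives for $\varrho=2\epsilon$. Take $D=2\epsilon+2a'$, $\gamma=0$ and $\mu=\rho_0/a'$. Then $\bar v=v+o(1)$, $\kappa_*=\kappa+o(1)$ and $\xi=o(1)$. Also $1/\mu=O(N^{1/2})$, and $\mu\le y_0\kappa\le\kappa_*$ for large $n$. The term $O(k\log N)$ in \eqref{soft} thus contributes $O(\psi^2N^{-1/2}\log N)=o(\psi^2)$ in Lemma~\ref{l2}. Since $vL/(\mu nk)=\mu a'^2/2=\rho_0a'/2$, we obtain
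\[
\E(\bar\Gamma1_\cE)\le\frac{\rho_0a'}2\sum_j\chi_j(2-\chi_j)+o(\psi^2).
\]
The function $y^{1-\nu}(2-y)$ is maximized over $[0,1]$ at $y_0$. By \eqref{chi}, the last sum is therefore at most $ky_0(2-y_0)$. Let $F(x)=(\kappa-\mu/2)x^2-\delta x$. Using $\kappa\psi=k^{1/2}\rho_0+\delta$,
\[
\frac{\rho_0a'}2\,ky_0(2-y_0)=k^{1/2}\rho_0\psi-\mu\psi^2/2=F(\psi).
\]
With $x$ as in the proof of Theorem~\ref{t2}, \eqref{low1} now gives $F(x)\le F(\psi)+o(x^2+\psi^2)$. Because $\mu\psi\le k^{1/2}\rho_0$, we have $F'(\psi)\ge\kappa\psi$. Also $F''\ge\kappa$. Hence $F(x)-F(\psi)\ge\kappa(x^2-\psi^2)/2$ for $x\ge\psi$. It follows that $x^2\le\{1+o(1)\}\psi^2$, which proves the upper bound.

For the lower bound, repeat the proof of Theorem~\ref{t3} with $k$ blocks of size $\lfloor d/k\rfloor$. The resulting $\bth^0$ has $k$ nonzero entries, each at most $\rho_0/\kappa+\delta/(\kappa k^{1/2})=a$. It therefore satisfies \eqref{ball}.

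\subsection{Proof of Proposition \ref{p1}}
Let $q=t=\lfloor n^{1/8}\rfloor$ and $p=t+1$. Take $X_2,\ldots,X_p$ uniform on $[-3^{1/2},3^{1/2}]$ and $G,\varepsilon\sim N(0,1)$, all independent. Define
\[
H_l=\mathrm{sign}(|X_{l+1}|-3^{1/2}/2),\qquad X_1=2^{-1/2}\Big(G+t^{-1/2}\sum_{l=1}^tH_l\Big).
\]
Set $\bbe^0=(1,0,\ldots,0)^\top$, $\bet^0=(1,\ldots,1)^\top$ and $U=\bH^\top\bet^0$.

The vector $\bX$ is centered and sub-Gaussian with identity covariance. The matrix $\bSi$ has unit diagonal, and its only nonzero off-diagonal entries are $\E(X_1H_l)=(2t)^{-1/2}$. Its eigenvalues lie in $[1-2^{-1/2},1+2^{-1/2}]$. The score at $\bth^0$ has centered subexponential coordinates, so Bernstein's inequality gives the required score control. Bounding the Frobenius norm shows that the sample Gram matrix satisfies $\|\hat\bSi-\bSi\|_{op}=O_p(tn^{-1/2})$. Thus (A1)--(A8) of \citet{ye} hold.

Let $\bDe$ be the lasso error and $\bm s_n=n^{-1}\sum_i\bW_i\varepsilon_i$. The optimality conditions read $\hat\bSi\bDe=\bm s_n-\lambda_1\bz$, where $\bz$ is a subgradient of the $\ell_1$ norm at the estimate. Therefore $\|\bDe\|_2=O_p(\lambda_1t^{1/2})=o_p(1)$. With probability tending to one, it follows that $z_j=1$ on the support of $\bth^0$. Moreover, $\|(\hat\bSi-\bSi)\bDe\|_2=o_p(\lambda_1)$.

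The first row of $\bSi^{-1}$ has entry $2$ for $X_1$, entry $-(2/t)^{1/2}$ for each $H_l$, and zeros elsewhere. Multiplying the optimality conditions by this row gives
\[
\hat\beta_1^{\rm lasso}-\beta_1^0=O_p(n^{-1/2})+\lambda_1\{(2t)^{1/2}-2\}+o_p(\lambda_1).
\]

\subsection{Proof of Proposition \ref{p2}}
The score is $\bg=\bW\{\bW^\top(\bth-\bth^0)-r-\varepsilon\}$. The Hessian is $\bSi$, and $\nabla R(\bth^0)=-\E(\bW r)$. The Minkowski and Cauchy--Schwarz inequalities give
\[
(\E g_j^2)^{1/2}\le\sigma+Mr_n+M^2\|\bth-\bth^0\|_2.
\]
So (C5) holds with $v=(\sigma+Mr_n)^2$, $\zeta=0$ and $B=M^2/\sigma$. Part (I) follows from Theorem~\ref{t2}.

For (II), apply Corollary~\ref{c1} to the first $\lceil(nL)^{1/2}\rceil=o(n)$ observations, noting that $\|\E(\bW r)\|_2\le Mr_n$. This gives $\tilde\bet$ and a deterministic sequence $r_n'\to0$ such that $\|\tilde\bet-\bet^0\|_2\le r_n'$ with probability tending to one. Condition on such a $\tilde\bet$, and on the remaining observations use the score
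\[
\check\bg(\bZ;\bbe)=-\tilde\bX(Y-\bX^\top\bbe-\bH^\top\tilde\bet),\qquad\|\bbe\|_2\le M.
\]
Since $\E(\tilde\bX\bX^\top)=\bm I$ and $\E(\tilde\bX\bH^\top)=\bm0$, its mean is the gradient of $\|\bbe-\bbe^0-\E(\tilde\bX r)\|_2^2/2$. This function has curvature one and satisfies (C2) with $\delta_\beta$. Also $1\le\omega\le1/\kappa$, $\E\tilde X_j^2\le\omega$ and $(\E\tilde X_j^4)^{1/4}\le M/\kappa$. Hence
\[
(\E\check g_j^2)^{1/2}\le\sigma\omega^{1/2}+(M/\kappa)(r_n+Mr_n'+M\|\bbe-\bbe^0\|_2).
\]
Theorem~\ref{t2}(I), with $q=t=0$ and $v=\sigma^2\omega+o(1)$, gives the Euclidean bound. Inequality \eqref{top} gives the $\ell_1$ bound.

\end{document}
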